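# Linear Speedup and the Price of Communication in Federated Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit convex optimization in $\mathbb R^d$ over $M$ clients. The clients face different, adaptively chosen losses for $T$ rounds and communicate once every $N$ rounds. Patel, Wang, Saha and Srebro showed that collaboration helps under one-point feedback for linear losses, and left convex losses open. We give an algorithm for Lipschitz convex losses with total regret
$$M\sqrt{NT}+\tilde O\big(d^{3/2}(\sqrt{MT}+MN)\big).$$
The first term is free of the dimension, and we prove that it is unavoidable for $N$ up to about $d^2$ when $T$ is large. With polynomially many clients and $N=1$, one function value per round is therefore as good as full information. For two-point feedback, and for linear losses, we determine the minimax regret up to a constant factor for all $M,N,T,d$. The analysis extends a regret decomposition that Li, Wu, Xu and King introduced for online model selection. The one-point algorithm is not computationally efficient.

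## 1 Introduction

In bandit convex optimization (BCO), a learner queries a point, pays the value of an unknown convex loss at that point, and observes only this value [4]. A single learner can attain regret $\mathrm{poly}(d)\sqrt T$ up to logarithmic factors [6, 7, 9]. A learner that observes gradients attains $\sqrt T$ in every dimension.

We consider federated BCO, introduced by Patel, Wang, Saha and Srebro [2]. Each of $M$ clients receives its own sequence of losses $f_t^{(j)}$, and the clients exchange messages through a server once every $N$ rounds. They aim to minimize
$$
\mathrm{Reg}=\sum_{t=1}^T\sum_{j=1}^M f_t^{(j)}\big(x_t^{(j)}\big)-\min_{\|u\|\le1}\sum_{t=1}^T\sum_{j=1}^M f_t^{(j)}(u).
$$
A *noncooperative* algorithm sends no messages, so every client pays the factor $\mathrm{poly}(d)$ in full. This raises the following question.

**Question 1.** *Can collaboration remove the cost of bandit feedback for convex losses, and how often must the clients communicate?*

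Previous work gives a partial answer. Patel et al. proposed a one-point algorithm for linear losses, and posed its extension to Lipschitz convex losses, smooth or not, as an open question [2, Section 2]. For two-point feedback, their bounds are tight only in some regimes. The later treatment in [3] covers the same two settings.

Our starting point is the work of Li, Wu, Xu and King [1] on online model selection. They freeze the decision between communications and split the regret of mirror descent into two terms. One is caused by the exact gradients. The other is caused by estimation errors, and only this term shrinks as clients are added. We carry this idea over to one-point BCO, where no unbiased gradient estimator is available.

### 1.1 Main Results

For $\nu\ge1$, define
$$
\Phi(\nu)=M\sqrt{T\cdot\min\Big\{T,\ \min\{N,\nu\}+\frac{\nu}{M}\Big\}}.
$$

1. **An upper bound for one-point feedback.** We obtain regret $M\sqrt{NT}+\tilde O(d^{3/2}(\sqrt{MT}+MN))$ for convex losses (Theorem 2). The regret $O(M\sqrt{NT})+\tilde O(d^{5/2}\sqrt{MT})$ is also attainable (Corollary 1). This answers the open question of [2].
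2. **Lower bounds for all algorithms.** The regret is $\Omega(\Phi(d))$ even for linear losses and two-point feedback. It is $\Omega(\Phi(d^2/\ln(2d)))$ for convex losses and one-point feedback if $T\ge d^4$ (Theorem 4).
3. **Minimax rates.** The minimax regret is $\Theta(\Phi(d))$ for two-point feedback, and for linear losses with one-point feedback. For convex losses with one-point feedback it is $\Theta(M\sqrt{NT})$ when $N\le d^2/\ln(2d)$ and there are sufficiently many clients and rounds (Section 7).

**Table 1.** Total regret. $\tilde O$ hides logarithmic factors. The bound of [14] is applied with horizon $MT$ and delay $MN$.

| Losses, feedback | Method | Regret |
|---|---|---|
| convex, one-point | noncooperative [7] | $\tilde O(d^{5/2}M\sqrt T)$ |
| | blocked gradient descent [14] | $O(M\sqrt{NT}+\sqrt d\,(MT)^{3/4})$ |
| | **this paper** | $M\sqrt{NT}+\tilde O(d^{3/2}(\sqrt{MT}+MN))$ |
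| convex, two-point | [2], $N>1$ | $O(d^{1/4}M\sqrt{NT}+\sqrt{dMT})$ |
| | **this paper** | $\Theta(\Phi(d))$ |
| linear, one-point | [2], large $d$ | $O(d\sqrt{MT})$ |
| | **this paper** | $\Theta(\Phi(d))$ |

### 1.2 Technical Challenges

The first challenge is to keep the dimension out of the communication term. We run exponential weights on surrogate losses, and the entropy has range of order $d\ln(MT)$. A direct use of the decomposition in [1] would therefore put a power of $d$ in front of $M\sqrt{NT}$. We instead split each estimated loss into a tangent plane, a nonlinear residual and noise. A Euclidean penalty on the *mean* of the weights pays for the tangent planes. The entropy pays for the noise. The cost of the residual is cancelled by querying the mean about half of the time, which gains a Jensen gap.

The second challenge is the lower bound. The usual argument for delayed feedback repeats one random loss throughout a block [15]. It fails here, because a client sees its own feedback immediately and can profit from the repetition. Our adversary subtracts from the loss whatever that client has learned about it. The client then gains nothing, while the comparator still profits from the unlearned part.

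## 2 Related Work

For finitely many arms, bounds that separate the delay from the number of arms are known for cooperating agents [12], and for agents with different losses on a network [13]. The latter work also treats linear bandits. Zimmert and Seldin [11] achieve such a separation under delayed feedback by adding two regularizers. We borrow this principle, with a different pair of regularizers.

Our surrogate loss is a version of the quadratic Gaussian surrogate of Lattimore and György [8], which descends from the kernel method of Bubeck, Eldan and Lee [6]; see also [9]. We apply it to arbitrary weights by means of the outlier removal of Dunagan and Vempala [10]. For $M=N=1$, our bound reads $\tilde O(d^{3/2}\sqrt T)$, to be compared with $\tilde O(d^{5/2}\sqrt T)$ in [7]. We claim no priority for the single-learner exponent. Our contribution is the dependence on $M$ and $N$.

The gradient method in Section 6 is a routine use of batching, as in [1, 14]. The new part of the two-point result is the lower bound. The terms of Theorem 4 that do not involve $N$ correspond to known single-learner rates [21, 22].

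## 3 Preliminaries and Problem Setting

### 3.1 Notations

Let $\|\cdot\|$ be the Euclidean norm and $\mathbb B$ the unit ball. The letter $z$ denotes a standard Gaussian vector in $\mathbb R^d$, and $\varphi(x)=e^x-1-x$. For a distribution $q$ on a finite subset of $\mathbb B$, we write $m(q)$ for its mean and $\langle q,c\rangle=\sum_yq(y)c(y)$.

The horizon $T=NR$ consists of $R$ *epochs* of $N$ rounds. Let $n=MT$ and $D=MN$, so that $n=DR$ and $\sqrt{Dn}=M\sqrt{NT}$. We use the parameters
$$
\Lambda=2+\ln n,\quad \delta=e^{-\Lambda},\quad \rho=\sqrt{12d\Lambda},\quad 
\sigma=\frac1{100\rho\sqrt\Lambda},\quad \beta=\frac{100\rho^2}{\sigma^2},\quad \kappa=\frac{100\sqrt\Lambda}{\sigma}.
$$

### 3.2 Federated BCO

A function $f:\mathbb R^d\to\mathbb R$ is *admissible* if it is convex, $1$-Lipschitz and $|f(0)|\le1$. Other radii and Lipschitz constants follow by scaling. Some bound on the values is necessary for one-point feedback, since large random offsets would otherwise hide all information. A *linear* loss is $f(x)=\langle g,x\rangle$ with $\|g\|\le1$.

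> **Protocol 1.** For $t=1,\dots,T$:
> 1. The adversary, knowing all earlier queries and losses, chooses admissible $f_t^{(1)},\dots,f_t^{(M)}$.
> 2. Each client $j$ queries $x_t^{(j)}\in\mathbb R^d$, and pays and observes $f_t^{(j)}(x_t^{(j)})$.
> 3. If $N$ divides $t$, the clients and the server exchange arbitrary messages.

With two-point feedback, a client makes two queries, observes both values and pays their average. No similarity between clients is assumed. We require $\mathbb E\|x_t^{(j)}\|<\infty$, so that the expected regret is defined.

In the upper bounds we number the pairs $(t,j)$ lexicographically by $i=1,\dots,n$. The set $\mathcal I_r$ contains the $D$ indices of epoch $r$. The expectation $\mathbb E_i$ conditions on $f_1,\dots,f_i$ and on the random draws of the earlier queries.

**Remark 1.** As in [2], queries may leave $\mathbb B$. For convex losses this can be avoided at the cost of a factor $5$, using a gauge extension as in [9]. Let $\tau(x)=\max\{1,\|x\|\}$ and $P(x,\tau)=\tau f(x/\tau)+3(\tau-1)$. On the convex set $\{\tau\ge\tau(x)\}$, the function $P$ is jointly convex, is $1$-Lipschitz in $x$, and has slope in $[0,4]$ in $\tau$. Hence $f^{\rm ext}(x)=P(x,\tau(x))=\min_{\tau\ge\tau(x)}P(x,\tau)$ is convex and $5$-Lipschitz. It equals $f$ on $\mathbb B$ and is at least $f(x/\tau(x))$ everywhere. One runs the algorithm on $f^{\rm ext}/5$ and queries $x/\tau(x)$.

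## 4 Federated Mirror Descent with a Penalized Mean

### 4.1 Algorithmic Framework

Fix a symmetric $(1/n)$-net $\mathcal C\subset\mathbb B$ with $|\mathcal C|\le2(3n)^d\le e^{d\Lambda}$. The server holds a distribution $q_r$ on $\mathcal C$, which stays fixed during epoch $r$. The distribution $q_1$ is uniform. After epoch $r$, the server forms an estimated loss $c_r:\mathcal C\to\mathbb R$ and sets
$$
q_{r+1}=\arg\min_q\ \langle q,c_r\rangle+\mathcal D(q,q_r),\qquad
\mathcal D(q,q')=\frac{\mathrm{KL}(q\|q')}{\gamma}+\frac{\|m(q)-m(q')\|^2}{2\eta}.\tag{1}
$$
Here $\gamma,\eta>0$ are learning rates. The entropy term ensures that every $q_r$ has full support.

### 4.2 Regret Bound

**Theorem 1.** *Write $c_r(y)=\alpha_r+\langle g_r,y\rangle+e_r(y)$ in any way, with $\alpha_r\in\mathbb R$ and $g_r\in\mathbb R^d$. For every $u\in\mathcal C$,*
$$
\sum_{r=1}^R\big(\langle q_r,c_r\rangle-c_r(u)\big)\le
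\underbrace{\frac1{2\eta}+\frac\eta2\sum_{r=1}^R\|g_r\|^2}_{\Xi_1}
+\underbrace{\frac{d\Lambda}\gamma+\frac1\gamma\sum_{r=1}^R\big\langle q_r,\varphi(-\gamma e_r)\big\rangle}_{\Xi_2}.
$$

The decomposition is used only in the analysis. We may thus take $g_r$ to be the sum of the true subgradients, although nobody observes them.

### 4.3 Comparison with Previous Work

In [1, Theorem 1], the exact term and the estimation term are measured by the same divergence. Here each has its own divergence and learning rate. As a result, $\Xi_1$ is the dimension-free regret bound of gradient descent with exact gradients.

## 5 One-Point Feedback

### 5.1 Partitioning on the Server

The surrogate below is valid only within a bounded number of standard deviations of its centre. The server therefore cuts the weights into a few cells without outliers.

**Lemma 1.** *Let $q$ have full support on $\mathcal C$. There are a partition of $\mathcal C$ into at most $3\Lambda$ nonempty cells $A_k$, with masses $w_k$ and conditional means $a_k$, and matrices $\delta^2I\preceq\Sigma_k\preceq2I$, such that:*

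*(i) $\|\Sigma_k^{-1/2}(y-a_k)\|\le\rho$ for all $y\in A_k$;*

*(ii) $\Sigma_k=\mathrm{Cov}_q(y\mid A_k)+\delta^2I$ for all cells, with at most one exception, whose mass is at most $\delta$.*

For $y\in A_k$, let $v=\Sigma_k^{-1/2}(y-a_k)$ and define
$$
X_k=a_k+\sigma\Sigma_k^{1/2}z,\qquad
\omega(y,z)=1+\frac{\langle v,z\rangle}\sigma+10\big(\langle v,z\rangle^2-\|v\|^2\big)-5\big(\|z\|^2-d\big).
$$
The *surrogate* of $f$ is $s(y)=\mathbb E[f(X_k)\,\omega(y,z)]$.

**Lemma 2.** *Let $f$ be admissible and $m=m(q)$. Let $\ell\le f$ be affine with $\ell(m)=f(m)$, and let $b=s-\ell$. For all $k$ and $y\in A_k$:*

*(i) $s(y)\le f(y)+51\rho^2\delta$;*

*(ii) $\mathbb E[f(X_k)^2\omega(y,z)^2]\le\beta$ and $|b(y)|\le1/\sigma$.*

*Moreover,*
$$
\text{(iii)}\qquad \frac12f(m)+\frac12\sum_kw_k\,\mathbb Ef(X_k)\le\langle q,s\rangle-\frac{\langle q,b^2\rangle}{2\kappa}+\frac{3\delta}\sigma .
$$

The negative term in (iii) will cancel the contribution of the residual $b$ to $\Xi_2$.

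### 5.2 Querying and Updating

Let $\mathrm{clip}$ be the projection onto $[-1/(6\gamma),1/(6\gamma)]$.

> **Algorithm 1.** For $r=1,\dots,R$:
> 1. The server applies Lemma 1 to $q_r$. It sets $p_k=w_k/2+\gamma\beta$, and $V_r(y)=\beta/p_k$ for $y\in A_k$. It broadcasts $m_r=m(q_r)$ and all $(p_k,a_k,\Sigma_k^{1/2})$.
> 2. For each $i\in\mathcal I_r$, the client draws a fresh $z_i$ and a label $k_i$. The label is $k\ge1$ with probability $p_k$, and $0$ otherwise. The client queries $x_i=a_{k_i}+\sigma\Sigma_{k_i}^{1/2}z_i$ if $k_i\ge1$, and $x_i=m_r$ if $k_i=0$.
> 3. At the end of the epoch, the clients upload all $(k_i,z_i,f_i(x_i))$.
> 4. For $y\in A_k$, the server computes
> $$\tilde s_i(y)=\frac{\mathbb 1\{k_i=k\}}{p_k}f_i(x_i)\,\omega(y,z_i),\qquad c_r(y)=\sum_{i\in\mathcal I_r}\big(\mathrm{clip}(\tilde s_i(y))-3\gamma V_r(y)\big),$$
> and updates by (1).

The bonus $3\gamma V_r$ handles the adaptive adversary, as in Exp3.P [16].

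### 5.3 Regret Bound

**Theorem 2.** *Let $\eta=1/(D\sqrt R)$ and $\gamma=\min\{\sqrt{d/(\beta n)},\,1/(6\kappa D)\}$. Run Algorithm 1 if $n\ge36\Lambda^2d\beta$, and always query $0$ otherwise. Against every adversary,*
$$
\mathbb E\,\mathrm{Reg}\le M\sqrt{NT}+O\Big(d^{3/2}\Lambda^{5/2}\big(\sqrt{MT}+MN\big)\Big).
$$

Per client, the cost of bandit feedback is $\tilde O(d^{3/2}\sqrt{T/M})$ plus a term that grows only polylogarithmically with $T$.

### 5.4 Complexity Analysis

A client spends $O(d^2+\Lambda)$ time per round. In each epoch it downloads $O(d^2\Lambda)$ numbers and uploads $O(Nd)$ numbers. The server works with the net $\mathcal C$, so its time and memory are exponential in $d$.

## 6 Two-Point Feedback and Linear Losses

When a good gradient estimator exists, the Euclidean part of (1) suffices. A *query rule with parameters $(\varepsilon,V)$* takes a centre $m\in\mathbb B$, makes random queries to $f$, and returns a vector $\tilde g$. We require a differentiable, convex, $1$-Lipschitz function $\bar f$ with $f\le\bar f\le f+\varepsilon$, such that the expected payment is $\bar f(m)$, $\mathbb E\tilde g=\nabla\bar f(m)$ and $\mathbb E\|\tilde g\|^2\le V$.

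**Theorem 3.** *Let all clients use such a rule with centre $m_r$ in epoch $r$. Let $m_1=0$, and let $m_{r+1}$ be the projection of $m_r-\eta\sum_{i\in\mathcal I_r}\tilde g_i$ onto $\mathbb B$, where $\eta=(2n(D+V))^{-1/2}$. Then*
$$\mathbb E\,\mathrm{Reg}\le M\sqrt{2NT}+3\sqrt{VMT}+\varepsilon MT.$$

**Corollary 1.** *(i) Expected regret $O(\Phi(d))$ is attainable for admissible losses with two-point feedback, and for linear losses with one-point feedback.*

*(ii) Expected regret $O(M\sqrt{NT}+(d\Lambda)^{5/2}\sqrt{MT})$ is attainable for admissible losses with one-point feedback.*

## 7 Answers to Question 1

We first state the lower bounds. They allow arbitrary local updates, shared randomness and queries anywhere in $\mathbb R^d$. Let $d'=d^2/\ln(2d)$.

**Theorem 4.** *(i) For every algorithm with one-point or two-point feedback, some adversary with linear losses forces $\mathbb E\,\mathrm{Reg}\ge\Phi(d)/64$.*

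*(ii) Let $T\ge d^4$. For every algorithm with one-point feedback, some adversary with admissible losses forces $\mathbb E\,\mathrm{Reg}\ge c\,\Phi(d')$, where $c>0$ is an absolute constant.*

Taking $N=T$ gives lower bounds for all noncooperative algorithms.

**Case 1: two-point feedback, or linear losses.** The minimax regret is $\Theta(\Phi(d))$. For $T\ge d$, the best noncooperative regret is $\Theta(M\sqrt{dT})$, and collaboration improves it by a factor of order
$$\sqrt{\min\{M,\max\{1,d/N\}\}}.$$
Thus collaboration improves the order of the regret exactly when $M\gg1$ and $N\ll d$. For linear losses, a second query does not change the minimax rate.

**Case 2: one-point feedback and convex losses.** Let $T\ge d^4$ and $R\ge d^3\Lambda^5$. Every noncooperative algorithm has regret $\Omega(M\sqrt{d'T})$, whereas Theorem 2 gives
$$O\Big(M\sqrt{T\big(N+d^3\Lambda^5/M\big)}\Big).$$
Thus collaboration is necessary for optimal regret when $N\ll d'$ and $M\gg d\Lambda^5\ln(2d)$. If $N\le d'$ and $MN\ge d^3\Lambda^5$, the minimax regret is $\Theta(M\sqrt{NT})$. For $N=1$ this is the rate of full information.

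## 8 Application to BCO with Delayed Feedback

Consider one learner who plays $n$ rounds and receives each value at most $D-1$ rounds late, where $D\le n$.

**Corollary 2.** *For admissible losses and queries in $\mathbb B$, the learner can attain expected regret*
$$O(\sqrt{Dn})+\tilde O\Big(\min\big\{d^{5/2}\sqrt n,\ d^{3/2}(\sqrt n+D)\big\}\Big).$$

Wan et al. [14] obtain $O(\sqrt{Dn}+\sqrt d\,n^{3/4})$ with an efficient algorithm. Corollary 2 keeps their dimension-free delay term and reduces the exponent $3/4$ to $1/2$.

## 9 Conclusion

Clients with unrelated adversarial losses can share the cost of one-point feedback at the rate $\sqrt T$. They pay $M\sqrt{NT}$ for infrequent communication, and this term is optimal over a wide range of $N$. For two-point feedback the minimax regret is determined for all parameters.

For one-point feedback, our upper and lower bounds on the coefficient of $\sqrt{MT}$ differ by about $\sqrt d$. We have not settled the range $N>d'$, nor given an efficient server. The lower bounds use an adaptive adversary that treats clients differently, so smaller regret may be possible for oblivious or nearly identical losses.

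## A Proof of Theorem 1

The function $\mathcal D$ is the Bregman divergence of $\gamma^{-1}\sum_yq(y)\ln q(y)+\|m(q)\|^2/(2\eta)$. Let $\mathbf 1_u$ be the point mass at $u$. First-order optimality in (1) and the three-point identity give
$$\langle q_{r+1}-\mathbf 1_u,c_r\rangle\le\mathcal D(\mathbf 1_u,q_r)-\mathcal D(\mathbf 1_u,q_{r+1})-\mathcal D(q_{r+1},q_r).$$
With $m_r=m(q_r)$, the quantity $\langle q_r-q_{r+1},c_r\rangle-\mathcal D(q_{r+1},q_r)$ equals
$$
\Big[\langle m_r-m_{r+1},g_r\rangle-\frac{\|m_r-m_{r+1}\|^2}{2\eta}\Big]+\Big[\langle q_r-q_{r+1},e_r\rangle-\frac{\mathrm{KL}(q_{r+1}\|q_r)}\gamma\Big].
$$
The first bracket is at most $\eta\|g_r\|^2/2$. By the Gibbs variational principle and $\ln x\le x-1$, the second is at most
$$\langle q_r,e_r\rangle+\gamma^{-1}\ln\langle q_r,e^{-\gamma e_r}\rangle\le\gamma^{-1}\langle q_r,\varphi(-\gamma e_r)\rangle.$$
Add these estimates and sum over $r$. Since $m(q_1)=0$, we have $\mathcal D(\mathbf 1_u,q_1)\le d\Lambda/\gamma+1/(2\eta)$. ∎

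## B Proof of Lemma 1

Let $P$ be a distribution on a finite subset of $\mathbb B$. We first extract one cell of $P$-mass at least $1/2$. Write $\hat y=(1,y)$ and
$$W(A)=\frac{\delta^2}2I_{d+1}+\sum_{y\in A}P(y)\hat y\hat y^\top .$$
All eigenvalues of $W(A)$ lie in $[\delta^2/2,3]$.

Start with $A$ equal to the support of $P$. While some $y\in A$ has $\hat y^\top W(A)^{-1}\hat y>\rho^2$, delete it. A deletion multiplies $\det W(A)$ by
$$1-P(y)\hat y^\top W(A)^{-1}\hat y\le e^{-\rho^2P(y)}.$$
Hence the deleted mass is at most $(d+1)\ln(6/\delta^2)/\rho^2\le2d\cdot3\Lambda/\rho^2=1/2$.

For the final set $A$, let $a$ be the conditional mean and $\Sigma$ the conditional covariance plus $\delta^2I$. For $\theta\in\mathbb R^d$, put $\hat\theta=(-\langle\theta,a\rangle,\theta)$, so that $\|\hat\theta\|^2\le2\|\theta\|^2$. For $y\in A$, Cauchy–Schwarz gives
$$\langle\theta,y-a\rangle^2=\langle\hat\theta,\hat y\rangle^2\le\rho^2\,\hat\theta^\top W(A)\hat\theta\le\rho^2\,\theta^\top\Sigma\theta .$$
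The choice $\theta=\Sigma^{-1}(y-a)$ proves (i) for this cell.

Apply this step repeatedly to $q$ conditioned on the unassigned points. Stop after $\lceil\Lambda/\ln2\rceil$ steps or when no point is left. Any remaining points have total mass at most $\delta$ and form the exceptional cell, with $\Sigma_k=I$. It satisfies (i) because $\rho\ge2$. There are at most $\Lambda/\ln2+2\le3\Lambda$ cells. ∎

## C Proof of Lemma 2

Fix a cell and drop its index. Let
$$\tilde f(x)=f(a+\sigma\Sigma^{1/2}x),\quad F(u)=\mathbb E\tilde f(z+u),\quad g=\nabla F(0),\quad H=\nabla^2F(0).$$
Gaussian integration by parts gives $g=\mathbb E[z\tilde f(z)]$ and
$$\nabla^2F(u)=\mathbb E[(zz^\top-I)\tilde f(z+u)]=\mathbb E[\nabla\tilde f(z+u)z^\top].\tag{2}$$
Therefore
$$s(y)=F(0)+\langle g,v\rangle/\sigma+10\,v^\top Hv-5\operatorname{tr}H.\tag{3}$$
In particular, every affine function equals its surrogate.

Write $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable. We have $\sigma\sqrt d\le1/600$ and $\mathbb E\|z\|^4\le3d^2$, so $\|X-a\|$ has $L^4$ norm at most $1$. The function $\tilde f$ is convex and $\sqrt2\sigma$-Lipschitz. Thus (2) and $\|v\|\le\rho$ imply
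$$
0\preceq\nabla^2F(u)\preceq\sqrt2\sigma I,\qquad v^\top Hv\le\frac1{100\sigma},\qquad \operatorname{tr}H=\mathbb E\langle\nabla f(X),X-a\rangle\le1.\tag{4}
$$

### C.1 Proof of (i)

This part uses only convexity and the Lipschitz property. Both sides are continuous under uniform convergence of $f$. After mollifying, we may thus assume that $f$ is smooth with bounded Hessian.

We first compare Hessians at nearby points, by the Gaussian case of Wang's Harnack inequality [18]. Fix a unit vector $e$. Let $\chi=e^\top\nabla^2\tilde f\,e\ge0$ and $\psi(u)=\mathbb E\chi(z+u)$. By (4), $\psi\le1$. A change of measure and Hölder's inequality give
$$
\begin{aligned}
\psi(u_0+u)&\le\mathbb E\big[\chi(z+u_0)e^{\langle u,z\rangle}\big]
\le\psi(u_0)^{1-1/\Lambda}\Big(\mathbb E\big[\chi(z+u_0)e^{\Lambda\langle u,z\rangle}\big]\Big)^{1/\Lambda}\\
&=\psi(u_0)^{1-1/\Lambda}\,\psi(u_0+\Lambda u)^{1/\Lambda}\,e^{\Lambda\|u\|^2/2}.
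\end{aligned}
$$
For $x\ge0$ we have $x^{1-1/\Lambda}\le(x+\delta)\delta^{-1/\Lambda}=\mathrm e\,(x+\delta)$. Hence $\psi(u_0+u)\le5(\psi(u_0)+\delta)$ whenever $\|u\|^2\le1/\Lambda$. Applying this in both directions yields
$$\tfrac15H-\delta I\preceq\nabla^2F(u)\preceq5H+5\delta I\qquad\text{for }\|u\|^2\le1/\Lambda.\tag{5}$$

Let $w=v/\sigma$ and $\lambda=100\sigma^2\le1$. Then $\tilde f(w)=f(y)$ and $\|\lambda w\|\le100\sigma\rho=\Lambda^{-1/2}$. By convexity,
$$\lambda\tilde f(w)+(1-\lambda)\tilde f(z)\ge\tilde f(z+\lambda w-\lambda z)\ge\tilde f(z+\lambda w)-\lambda\langle\nabla\tilde f(z+\lambda w),z\rangle.$$
Taking expectations and using (2),
$$f(y)\ge F(0)+\frac{F(\lambda w)-F(0)}\lambda-\operatorname{tr}\nabla^2F(\lambda w).$$
By Taylor's theorem and (5), the right side is at least
$$F(0)+\langle g,w\rangle+\frac\lambda{10}w^\top Hw-5\operatorname{tr}H-\delta\Big(\frac\lambda2\|w\|^2+5d\Big).$$
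By (3), this equals $s(y)-\delta(50\|v\|^2+5d)$, which is at least $s(y)-51\rho^2\delta$.

### C.2 Proof of (ii)

By orthogonality of Hermite polynomials,
$$\mathbb E\omega^2=1+\frac{\|v\|^2}{\sigma^2}+2\|10vv^\top-5I\|_F^2\le1+\frac{\rho^2}{\sigma^2}+200\rho^4+50d\le1.1\,\frac{\rho^2}{\sigma^2}.$$
A polynomial of degree at most two in Gaussian variables has $L^4$ norm at most three times its $L^2$ norm [19, Chapter 5]. Also $|f(X)|\le2+\|X-a\|$, so $\|f(X)\|_{L^4}\le3$. Cauchy–Schwarz gives $\mathbb E[f(X)^2\omega^2]\le81\,\mathbb E\omega^2\le\beta$.

Let $h=f-\ell$. This function is nonnegative and $2$-Lipschitz, and $h(m)=0$. Hence $\bar h:=\mathbb Eh(X)\le\|h(X)\|_{L^4}\le6$. Let
$$g_h=\mathbb E[z\,h(X)]=\sigma\Sigma^{1/2}\,\mathbb E\nabla h(X).$$
The surrogate is linear in the loss and reproduces $\ell$, so
$$b(y)=\bar h+\langle g_h,v\rangle/\sigma+10\,v^\top Hv-5\operatorname{tr}H.\tag{6}$$
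The second term equals $\langle\mathbb E\nabla h(X),y-a\rangle\in[-4,4]$. With (4), we get $|b(y)|\le15+1/(10\sigma)\le1/\sigma$.

### C.3 Proof of (iii)

Consider a cell that is not exceptional. Let $\mathbb E_A$ be the average over $y\sim q(\cdot\mid A)$. Then $\mathbb E_Av=0$ and $\mathbb E_Avv^\top=I-\delta^2\Sigma^{-1}\preceq I$. By (2),
$$\operatorname{tr}(\Sigma^{-1}H)=\sigma\,\mathbb E\langle\Sigma^{-1/2}\nabla f(X),z\rangle\le\sigma\sqrt d/\delta\le1/(10\delta).$$
Averaging (6) therefore gives
$$\mathbb E_Ab\ge\bar h+5\operatorname{tr}H-\delta.\tag{7}$$

We need two bounds on $g_h$. The Lipschitz property gives $\|g_h\|\le3\sigma$. For the second, let $e$ be a unit vector and note that $\mathbb P(|\langle e,z\rangle|>2\sqrt\Lambda)\le\delta^2$. Split on this event, and use $h\ge0$ and Hölder's inequality:
$$\langle e,g_h\rangle\le2\sqrt\Lambda\,\bar h+6\cdot3^{1/4}\delta\le2\sqrt\Lambda\,\bar h+8\delta.$$
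Multiplying the two bounds gives $\|g_h\|^2\le3\sigma(2\sqrt\Lambda\,\bar h+8\delta)$. By (4) and (6),
$$
\mathbb E_Ab^2\le4\Big(6\bar h+\frac{\|g_h\|^2}{\sigma^2}+\frac{\operatorname{tr}H}\sigma+25\operatorname{tr}H\Big)\le\kappa\big(\bar h+\operatorname{tr}H+\delta\big).
$$
Together with (7), this shows that $\mathbb E_A[b-b^2/(2\kappa)]\ge\bar h/2-2\delta$.

On the exceptional cell, (ii) and $\bar h\le6$ give $b-b^2/(2\kappa)\ge\bar h/2-2/\sigma$. That cell has mass at most $\delta$. Summing over the cells,
$$\langle q,b\rangle-\frac{\langle q,b^2\rangle}{2\kappa}\ge\frac12\sum_kw_k\bar h_k-\frac{3\delta}\sigma .$$
Finally, $\langle q,b\rangle=\langle q,s\rangle-f(m)$. Since $\sum_kw_ka_k=m$, we also have $\sum_kw_k\bar h_k=\sum_kw_k\mathbb Ef(X_k)-f(m)$. Substituting these identities proves (iii). ∎

## D Proof of Theorem 2

If $n<36\Lambda^2d\beta$, querying $0$ has regret at most $n\le6\Lambda\sqrt{d\beta n}$, which is within the bound. Otherwise $3\Lambda\gamma\beta\le1/2$, so $\sum_kp_k\le1$ and Algorithm 1 is well defined. The choice of $p_k$ gives
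$$\gamma V_r(y)\le1,\qquad\langle q_r,V_r\rangle\le6\Lambda\beta.\tag{8}$$

For $i\in\mathcal I_r$, let $s_i$ be the surrogate of $f_i$. Let $\ell_i$ be the tangent at $m_r$ given by the subgradient of least norm, and let $b_i=s_i-\ell_i$. By Lemma 2(ii), $\mathbb E_i\tilde s_i=s_i$ and $\mathbb E_i\tilde s_i^2\le V_r$.

Since $|x-\mathrm{clip}(x)|\le\frac32\gamma x^2$, we can write
$$c_r=\sum_{i\in\mathcal I_r}(\ell_i+b_i+\xi_i-\theta_i),\qquad \xi_i=\mathrm{clip}(\tilde s_i)-\mathbb E_i\,\mathrm{clip}(\tilde s_i),\qquad\gamma V_r\le\theta_i\le5\gamma V_r.$$
We have $|\xi_i|\le1/(3\gamma)$, and $\varphi(x)\le x^2$ for $|x|\le1$. Hence
$$\mathbb E_ie^{\lambda\xi_i(y)}\le e^{\lambda^2V_r(y)}\qquad\text{for }|\lambda|\le3\gamma.\tag{9}$$

Apply Theorem 1 with affine part $\sum_{i\in\mathcal I_r}\ell_i$. Let
$$Q=\frac1{2\kappa}\,\mathbb E\sum_r\sum_{i\in\mathcal I_r}\langle q_r,b_i^2\rangle.$$

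**Bounding $\Xi_1$.** Since $\|g_r\|\le D$, we have $\Xi_1\le D\sqrt R=M\sqrt{NT}$.

**Bounding $\Xi_2$.** With sums over $i\in\mathcal I_r$, convexity of $\varphi$ gives
$$\frac{\varphi(-\gamma e_r)}\gamma\le\frac{\varphi(-3\gamma\sum b_i)}{3\gamma}+\frac{\varphi(-3\gamma\sum\xi_i)}{3\gamma}+\frac{\varphi(3\gamma\sum\theta_i)}{3\gamma}.$$
We bound the three terms at each $y$, using $\gamma D\le1/(6\kappa)$.

- By Lemma 2(ii), $|3\gamma\sum b_i|\le1$. The first term is therefore at most $3\gamma(\sum b_i)^2\le\sum b_i^2/(2\kappa)$.
- By (8), $9\gamma^2DV_r\le1$. Given the start of the epoch, (9) bounds the expectation of the second term by $(e^{9\gamma^2DV_r}-1)/(3\gamma)\le6\gamma DV_r$.
- By (8), $0\le3\gamma\sum\theta_i\le1$. The third term is therefore at most $\sum\theta_i\le5\gamma DV_r$.

Averaging over $q_r$ and using (8),
$$\mathbb E\,\Xi_2\le d\Lambda/\gamma+Q+66\gamma\Lambda\beta n.\tag{10}$$

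**Bounding the loss of the clients.** For each cell, $\mathbb E_if_i(X_k)-f_i(m_r)\le3$. The extra probabilities $\gamma\beta$ in $p_k$ thus cost at most $9\gamma\Lambda\beta$ per query. By Lemma 2(iii),
$$\mathbb E_if_i(x_i)\le\langle q_r,s_i\rangle-\frac{\langle q_r,b_i^2\rangle}{2\kappa}+\frac{3\delta}\sigma+9\gamma\Lambda\beta.$$
We also have $\mathbb E_i\langle q_r,\xi_i\rangle=0$, $\langle q_r,\theta_i\rangle\le30\gamma\Lambda\beta$ and $n\delta\le1$. Hence
$$\mathbb E\sum_if_i(x_i)\le\mathbb E\sum_r\langle q_r,c_r\rangle-Q+39\gamma\Lambda\beta n+3/\sigma.\tag{11}$$

**Bounding the loss of the comparator.** Let $u\in\mathcal C$ minimize $\sum_if_i$ over $\mathcal C$. This random point is within $1$ of the minimum value over $\mathbb B$. Put
$$Z(y)=\sum_r\sum_{i\in\mathcal I_r}\big(\xi_i(y)-\gamma V_r(y)\big).$$
By (9), $\mathbb Ee^{\gamma Z(y)}\le1$ for every $y$. Hence $\mathbb E\max_yZ(y)\le\gamma^{-1}\ln|\mathcal C|\le d\Lambda/\gamma$. By Lemma 2(i),
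$$\mathbb E\sum_rc_r(u)\le\mathbb E\sum_if_i(u)+51\rho^2+d\Lambda/\gamma.\tag{12}$$

**Combining all.** Theorem 1 holds on every sample path, so it applies to the random point $u$. The terms $Q$ in (10) and (11) cancel, and (12) yields
$$
\begin{aligned}
\mathbb E\,\mathrm{Reg}&\le M\sqrt{NT}+\frac{2d\Lambda}\gamma+105\gamma\Lambda\beta n+51\rho^2+\frac3\sigma+1\\
&\le M\sqrt{NT}+107\Lambda\sqrt{d\beta n}+12d\Lambda\kappa D+O(d\Lambda).
\end{aligned}
$$
The theorem follows from $\beta=O(d^2\Lambda^3)$ and $\kappa=O(d^{1/2}\Lambda^{3/2})$. ∎

## E Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** For $i\in\mathcal I_r$, let $\xi_i=\tilde g_i-\nabla\bar f_i(m_r)$. Convexity and the standard bound for projected gradient descent give, for all $u\in\mathbb B$,
$$
\sum_r\sum_{i\in\mathcal I_r}\big(\bar f_i(m_r)-\bar f_i(u)\big)\le\frac1{2\eta}+\frac\eta2\sum_r\Big\|\sum_{i\in\mathcal I_r}\tilde g_i\Big\|^2-\sum_r\sum_{i\in\mathcal I_r}\langle\xi_i,m_r\rangle+\Big\|\sum_i\xi_i\Big\|.
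$$
The $\xi_i$ are martingale differences with second moment at most $V$. Thus $\mathbb E\|\sum_{i\in\mathcal I_r}\tilde g_i\|^2\le2D^2+2DV$, the third term has mean zero, and $\mathbb E\|\sum_i\xi_i\|\le\sqrt{nV}$. The expected regret is at most $\sqrt{2n(D+V)}+\sqrt{nV}+\varepsilon n$, which implies the claim. ∎

**Proof of Corollary 1.** We use three standard query rules. In the first two, $\bar f(x)=\mathbb Ef(x+\mu z)$ and $\varepsilon=\mu\sqrt d$.

- *Two points* [5]. Query $m\pm\mu z$ with $\mu=1/(n\sqrt d)$. Return $\Delta z$, where $\Delta=(f(m+\mu z)-f(m-\mu z))/(2\mu)$. The variable $\Delta$ is centred and $1$-Lipschitz in $z$, so Gaussian concentration gives $\mathbb E\Delta^4\le16$. By Cauchy–Schwarz, $V=7d$ is valid.
- *One point* [4]. Query $m+\mu z$ with $\mu=(dR)^{-1/2}$, and return $f(m+\mu z)z/\mu$. Since $|f(m+\mu z)|\le2+\mu\|z\|$, the value $V=14d^2R$ is valid.
- *One point, linear loss* (compare [17]). With probability $1/2$, query $2m$ and return $0$. Otherwise query a uniform unit vector $e$ and return $2df(e)e$. Here $\bar f=f$, $\varepsilon=0$ and $V=2d$.

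For (i), the first and third rules give $O(M\sqrt{T(N+d/M)})$. If instead each client runs the method alone and updates after every round, the regret is $O(M\sqrt{dT})$. Querying $0$ gives at most $MT$. The best of these three bounds is $O(\Phi(d))$.

For (ii), if $R\ge d^3\Lambda^5$, then $d^{3/2}\Lambda^{5/2}MN\le M\sqrt{NT}$ and Theorem 2 suffices. Otherwise the second rule gives $O(M\sqrt{NT}+d\sqrt{RMT})$, which is within the bound. ∎

## F Proof of Theorem 4

### F.1 The Common Construction

The adversary uses $B\ge T/(2L)$ disjoint blocks of $L$ consecutive rounds, and plays the zero function outside them. The clients are divided into groups in one of two ways.

- **Layout 1** ($L\le N$). Each epoch contains $\lfloor N/L\rfloor$ blocks, and each client is its own group.
- **Layout 2** ($L\le T$). There are $\lfloor T/L\rfloor$ blocks, and all clients form one group.

The *information* of a group at a round consists of all random seeds of the algorithm, the entire history before the block, and the group's observations in earlier rounds of the block. In both layouts, it determines the group's queries in that round.

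For each block, the adversary draws a fresh random vector $v\in\mathbb B$. Let $\bar v$ be the conditional mean of $v$ given the information of a group. By Bayes' rule, $\bar v$ depends only on the group's earlier queries and observations in the block, so the adversary can compute it. Each client of the group receives a loss whose linear part $g$ is a fixed multiple of $v-\bar v$.

**Lemma 3.** *Suppose that $\|g\|\le1$ always. Suppose also that the average of $\mathbb E\langle g,v\rangle$ over all clients and all rounds in blocks is at least $\alpha\geq0$. Then $\mathbb E\langle g,x\rangle=0$ for every query $x$ and its corresponding $g$, and*
$$\mathbb E\Big\|\sum_{t,j}g_t^{(j)}\Big\|\ge\alpha^3M\sqrt{LT/8}.$$

*Proof.* Given the information of the group, $x$ is fixed and $g$ has mean zero. This proves the first claim.

Let $Y_b$ be the average of the $ML$ vectors $g$ in block $b$, and let $S_b=Y_1+\dots+Y_b$. The $Y_b$ are martingale differences of norm at most $1$. Hence
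$$\mathbb E\|S_B\|^2=\sum_b\mathbb E\|Y_b\|^2\ge\sum_b\big(\mathbb E\langle Y_b,v_b\rangle\big)^2\ge\alpha^2B.$$
Expanding the fourth power gives $\mathbb E\|S_{b+1}\|^4\le\mathbb E\|S_b\|^4+8\,\mathbb E\|S_b\|^2+3$. Since $\mathbb E\|S_b\|^2\le b$, it follows that $\mathbb E\|S_B\|^4\le4B^2$. By Hölder's inequality,
$$\mathbb E\|S_B\|\ge\frac{(\mathbb E\|S_B\|^2)^{3/2}}{(\mathbb E\|S_B\|^4)^{1/2}}\ge\frac{\alpha^3\sqrt B}2.$$
Multiply by $ML$ and use $B\ge T/(2L)$. ∎

### F.2 Proof of the First Lower Bound

Let $v$ be uniform on the unit sphere, and let the loss be $\langle v-\bar v,x\rangle$. Take $L=\min\{N,\lceil d/4\rceil\}$ in Layout 1 and $L=\min\{T,\lceil d/(4M)\rceil\}$ in Layout 2. In either layout, a group has made at most $d/2$ queries in earlier rounds of the block.

Each observation is equivalent to the linear measurement $\langle v,x\rangle$. Let $\Pi$ be the orthogonal projection onto the span of the group's earlier queries in the block. By induction on the measurements, $\Pi v$ is known, and $(I-\Pi)v$ is conditionally uniform on a centred sphere of $\ker\Pi$. Thus $g=(I-\Pi)v$ and $\|g\|\le1$.

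Deleting one coordinate of a uniform point on a sphere in $\mathbb R^k$ retains, in expectation, a fraction $(k-1)/k$ of its squared norm. Hence $\|(I-\Pi)v\|^2/\dim\ker\Pi$ is a martingale that starts at $1/d$. Since $\dim\ker\Pi\ge d/2$, we obtain
$$\mathbb E\langle g,v\rangle=\mathbb E\|g\|^2\ge1/2.$$

The best comparator has total loss $-\|\sum g\|$. Lemma 3 with $\alpha=1/2$ gives $\mathbb E\,\mathrm{Reg}\ge\frac18M\sqrt{LT/8}$. One of the two layouts has $L\ge\frac18\min\{T,\min\{N,d\}+d/M\}$, which proves (i). ∎

### F.3 Proof of the Second Lower Bound

Let $v$ have law $\mathcal N(0,I/(4d))$ conditioned on $\mathbb B$. Let $\tau^2=1/(2\ln(2d))$. Each client receives
$$f(x)=\tfrac14\langle v-\bar v,x\rangle+\tfrac12(\|x\|-1)_++\zeta,$$
where $\zeta$ is a fresh $\mathcal N(0,\tau^2)$ variable conditioned on $[-1,1]$. This loss is admissible. The conditioning event for $\zeta$ has probability $Z\ge1-1/(2d)$, so $\ln(1/Z)\le1/d$.

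Take $L=\min\{N,\lceil d'\rceil\}$ in Layout 1 and $L=\min\{T,\lceil d'/M\rceil\}$ in Layout 2. It suffices to prove $\mathbb E\,\mathrm{Reg}=\Omega(M\sqrt{LT})$ in both layouts. Let $W$ be the expected sum of $(\|x\|-1)_+$ over all queries in blocks. By the first claim of Lemma 3,
$$\mathbb E\,\mathrm{Reg}=\tfrac12W+\mathbb E\Big\|\sum_{t,j}g_t^{(j)}\Big\|.$$
We may therefore assume $W<M\sqrt{LT}$. It remains to bound $\alpha$ from below by an absolute constant.

**Information from one observation.** Reveal the observations of a group one at a time. At each step, the posterior density of $v$ is $e^{-2d\|v\|^2}$ times a log-concave function. By the Brascamp–Lieb inequality [20], such a density has covariance at most $I/(4d)$.

The next observation is thus a known number plus $\Delta+\zeta$, where $\Delta$ is centred and $\varsigma^2:=\mathbb E\Delta^2\le\|x\|^2/(64d)$. Mutual information is at most the expected KL divergence to any fixed reference law. With the reference $\mathcal N(0,\tau^2+\varsigma^2)$, the information gained about $v$ is at most
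$$
\ln\frac1Z+\frac12\ln\Big(1+\frac{\varsigma^2}{\tau^2}\Big)-\frac{\mathbb E\zeta^2}{2\tau^2}+\frac{\mathbb E\zeta^2+\varsigma^2}{2(\tau^2+\varsigma^2)}\le\frac1d+\ln\Big(1+\frac{\varsigma^2}{\tau^2}\Big).
$$
Now use $\|x\|^2\le2+2(\|x\|-1)_+^2$, $\ln(2d)\le d$, and $\ln(1+a^2)\le a$ for $a\ge0$. The right side is at most
$$\frac{2\ln(2d)}d+(\|x\|-1)_+.\tag{13}$$

**Information in a block.** Let $\mathcal J$ be the mutual information between $v$ and the information of a group at a given round. If $L=1$, then $\mathcal J=0$.

Otherwise a group makes $K\le2d'\le3d^2$ queries per block, and $L\le K$. There are at least $MT/(2K)$ pairs of a block and a group. The share of $W$ per pair is therefore at most $2K\sqrt{L/T}\le11d$, where we use $T\ge d^4$. By (13) and the chain rule, the average of $\mathcal J$ over clients and rounds in blocks is at most $4d+11d=15d$.

**Remaining variance.** By Markov's inequality, the conditioning event for $v$ has probability at least $3/4$. So the density of $v$ is at most $\frac43(2\pi/(4d))^{-d/2}$, and its differential entropy is at least $\frac d2\ln\frac{2\pi}{4d}-\ln\frac43$. Since Gaussians maximize entropy, the conditional entropy of $v$ is at most $\frac d2\ln\big(2\pi\mathrm e\,\mathbb E\|v-\bar v\|^2/d\big)$. The two entropies differ by $\mathcal J$, which gives
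$$\mathbb E\langle g,v\rangle=\tfrac14\mathbb E\|v-\bar v\|^2\ge\tfrac1{80}e^{-2\mathcal J/d}.$$
By Jensen's inequality, Lemma 3 applies with $\alpha=e^{-30}/80$. This proves (ii). ∎

## G Proof of Corollary 2

Let $R=\lceil n/(2D)\rceil$, and pad the game with zero losses to $2R$ intervals of length $D$. As in [15], run one copy of the algorithm on the odd intervals and another on the even intervals, each with $M=1$ and $N=D$.

The algorithms of Theorem 2 and Corollary 1(ii) use no feedback within an epoch. Each copy receives all feedback from one epoch before its next epoch begins. The total regret is at most the sum of the two regrets, and each copy plays $DR\le3n/2$ rounds. Theorem 2, Corollary 1(ii) and Remark 1 now give the bound. ∎
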